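\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cX}{\mathcal X}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Renewable Weighted Sums Have the Oracle Property\\ for Every Batch Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The renewable weighted sum (RWS) of Lin, Li and Lu estimates a nonparametric function from streaming data while storing only the last estimate and an accumulated weight. Its asymptotic theory assumes that every batch size tends to infinity. This paper removes that assumption, for the first batch as well, without adding a projection or a truncation to the recursion. For a broad class of convex losses, the estimator attains the standard uniform rate almost surely from any initial value. The bound holds simultaneously for all ways of cutting the stream into batches, including those chosen after seeing the data. The distance to the full-data estimator with the same kernel weights is at most a multiple of the squared rate, which is $N^{-4/5}\log N$ for bandwidths of order $N^{-1/5}$. Asymptotic normality follows, with a corrected normalization. For a scalar function, the loss may grow arbitrarily fast. For a vector of functions we use a growth condition satisfied by least squares, logistic and probit losses, and we show by a counterexample that it cannot be omitted.

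{\it Key words: Streaming data; Renewable estimation; Local estimating equation; Uniform convergence; Oracle property.}
\end{abstract}

\section{Introduction}

When data arrive in batches and cannot be stored, a nonlinear estimating equation must be updated from a summary of the past. The RWS of Lin, Li and Lu (2020) replaces the past by a weighted square centered at the last estimate. Their main theorem states that the resulting kernel estimator is asymptotically normal and behaves like the full-data estimator, whatever the number of batches. Two issues remain.
\begin{itemize}
\item[1)] The size of every batch is required to diverge, so the first estimate is already accurate. This excludes streams that deliver a few observations at a time. Also, the proof is an induction with $O_p$ terms, which does not control the constants as the number of batches grows.
\item[2)] The conclusion concerns one point and one prescribed batching, and compares only limit distributions. It does not say how far the fitted curve is from the full-data curve, or whether an unfavorable batching can spoil it.
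\end{itemize}
We address both issues for the RWS recursion itself. The results have the following features.
\begin{itemize}
\item[a)] {\it No condition on the batches.} One event of probability one covers all batch schedules, all points of a compact interval and all initial values in a bounded set. Batch sizes and bandwidths may depend on the entire stream.
\item[b)] {\it Second-order oracle property.} With $N$ observations and bandwidth $h$, the uniform error is $O(\delta)$, where $\delta=h^2+\sqrt{\log N/(Nh)}$. The uniform distance to the oracle is $O(\delta^2)$.
\item[c)] {\it The role of dimension.} For one unknown function, the bounded-derivative assumption of the original theorem is unnecessary. For two unknown functions, the recursion can diverge unless the growth of the loss is restricted.
\end{itemize}

We briefly review related work. Luo and Song (2020) introduced the parametric form of the recursion. For closely related Newton-type updates with single observations, Bercu, Godichon-Baggioni and Portier (2020) prove convergence after truncating the curvature from below, and Lee et al.\ (2026) use a warm start. In nonparametric problems, Kong and Xia (2019) and Quan and Lin (2024) study estimators computed from running sums, and Chen, Fang and Lin (2024) handle unrestricted batch sizes by storing estimates of a conditional distribution function. The RWS is different because each stored curvature is evaluated at an earlier, possibly very poor, estimate. Yang and Yao (2021) treat nonlinear equations by storing second-order expansions at several candidate bandwidths.

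The closest recent result is that of Yi, Wang and Zhao (2026) on renewable penalized splines in exponential families. They obtain the $L^2$ rate $O_p(N^{-2/5})$ and an energy-norm distance $O_p(N^{-1/2}\log^8N)$ to a matched offline fit. They assume a diverging startup sample and bounded batch sizes determined by the past. To our knowledge, no earlier result for a nonlinear renewable smoother allows an arbitrary start and is uniform over batch schedules.

Section 2 gives motivating examples, Section 3 defines the estimator, and Section 4 states the results. Section 5 concludes. The proofs are in the Supplementary Materials.

\section{Motivating examples}

Let batch $j$ have index set $\bm i_j$, size $n_j$ and bandwidth $h_j$, and put $N_k=n_1+\cdots+n_k$. At a point $x$, observation $i\in\bm i_j$ receives the weight
\[
w_i=K_{h_j}(X_i-x),\qquad K_h(u)=h^{-1}K(u/h).
\]
In mean regression, the RWS estimator is $\sum_{i\le N_k}w_iY_i/\sum_{i\le N_k}w_i$, a recursive kernel estimator of the kind studied by Kong and Xia (2019). Its variance is asymptotically proportional to
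\begin{equation}\label{ups}
\upsilon_k^2=N_k^{-2}\sum_{j\le k}n_j/h_j .
\end{equation}
Small batches cause no difficulty, because the accumulated weight does not involve earlier estimates.

Now consider binary responses arriving one at a time. With $\sigma(u)=1/(1+e^{-u})$, the RWS estimate $\theta_k$ of the log odds at $x$ satisfies
\[
H_{k-1}(\theta_k-\theta_{k-1})=w_k\{Y_k-\sigma(\theta_k)\},\qquad H_k=H_{k-1}+w_k\sigma'(\theta_k).
\]
When $|\theta_k|$ is large, $H_k$ hardly increases. Meanwhile the weights grow like $1/h_k$, so the steps could become ever longer. This danger has no counterpart in a parametric model.

To see what prevents it, take two successive observations of positive weight, with responses $1$ and $0$. Suppose that both are fitted with negative log likelihood at most $A$. Then the first estimate is at least $-A$ and the second is at most $A$. The second step has length at most $1+e^A$ times the relative increase of $H$. Hence either $H$ doubles, or the second estimate lies in a fixed interval and $H$ gains a fixed multiple of the current weight. Such pairs occur frequently near every $x$. Our proof extends this observation to general losses, dimensions and batches.

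\section{Renewable weighted sums and online updating estimations}

\subsection{Methods in nonparametric models}

Let $(X_i,W_i,Y_i)$ be independent copies of $(X,W,Y)$, where $X\in[0,1]$ has density $f$ and $W\in\R^p$. The response $Y$ takes values in any measurable space and may contain $X$ as a component. Let $\rho(\eta,y)$ be a loss, with primes denoting derivatives in $\eta\in\R$. The target $\alpha^0(x)\in\R^p$ is the minimizer over $\theta$ of
\[
F(\theta,x)=f(x)E\{\rho(W^\top\theta,Y)\mid X=x\}.
\]
For $p=1$ and $W=1$, this is the model of Lin, Li and Lu (2020), with estimating function $U=-\rho'$ and weight function $J=\rho''$. General $p$ gives varying coefficient models.

Fix $a\in(0,1)$, constants $c_0\ge1$ and $0<c_1\le c_2$, and a compact interval $\cX\subset(0,1)$. A {\it schedule} consists of integers $0=N_0<N_1<N_2<\cdots$ and bandwidths such that
\begin{equation}\label{sched}
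h_1\ge h_2\ge\cdots,\qquad c_1N_j^{-a}\le h_j\le c_2N_j^{-a}.
\end{equation}
Its batches are $\bm i_j=\{N_{j-1}+1,\ldots,N_j\}$. A {\it start} is a pair $(\theta_0,H_0)$ with $|\theta_0|\le c_0$ and $c_0^{-1}I\preceq H_0\preceq c_0I$. A {\it run} is a choice of a schedule, a start and a point $x\in\cX$.

Write $|u|_H^2=u^\top Hu$, and let $\nabla$ denote differentiation in $\theta$. Put
\[
L_j(\theta)=\sum_{i\in\bm i_j}w_i\rho(W_i^\top\theta,Y_i),\qquad S_k=L_1+\cdots+L_k .
\]
The RWS estimator $\widehat\alpha_k(x)=\theta_k$ is defined by
\begin{equation}\label{rws}
\theta_k=\arg\min_\theta\Big\{\tfrac12|\theta-\theta_{k-1}|^2_{H_{k-1}}+L_k(\theta)\Big\},\qquad
H_k=H_{k-1}+\nabla^2L_k(\theta_k).
\end{equation}
Equivalently, the step $\Delta_k=\theta_k-\theta_{k-1}$ solves
\begin{equation}\label{step}
H_{k-1}\Delta_k+\nabla L_k(\theta_k)=0 .
\end{equation}
This is equation (3.2) of Lin, Li and Lu (2020). They take $H_0=0$, in which case a small first batch may give no solution. We therefore allow any positive definite $H_0$, however small, and cover $H_0=0$ when the first batch is large.

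The {\it oracle} $\alpha_k^*(x)$ is the minimizer of $S_k$. It solves the local estimating equation (Carroll, Ruppert and Welsh, 1998) with all raw data and the same weights $w_i$.

\subsection{The online updating loss}

Accumulate the minimum values in \eqref{rws}:
\[
\cE_k=\sum_{j\le k}\Big\{L_j(\theta_j)+\tfrac12|\Delta_j|^2_{H_{j-1}}\Big\}.
\]
Let $\widetilde L_j$ be the second-order Taylor polynomial of $L_j$ at $\theta_j$. For every $u\in\R^p$,
\begin{equation}\label{ident}
\tfrac12|u-\theta_0|_{H_0}^2+\sum_{j\le k}\widetilde L_j(u)=\cE_k+\tfrac12|u-\theta_k|^2_{H_k}.
\end{equation}
Indeed, the quadratic $\frac12|u-\theta_{k-1}|^2_{H_{k-1}}+\widetilde L_k(u)$ has Hessian $H_k$, and at $\theta_k$ it has gradient zero and value $\cE_k-\cE_{k-1}$. Induction gives \eqref{ident}. Identities of this type are familiar in incremental least squares (Bertsekas, 1996). The observable quantity $\cE_k/N_k$ will decide whether a run is stable.

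\section{Theoretical properties}

We use the following conditions. Bounds on conditional expectations are uniform in the conditioning variables.
\begin{itemize}
\item[(C1)] $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$, and $K(0)>0$.
\item[(C2)] $\rho(\cdot,y)$ is nonnegative, convex and three times continuously differentiable. There is $q>2/(1-a)$ such that $E\{B_R(Y)^q\mid X\}$ is bounded for each $R$, where
\[
B_R(y)=\sup_{|\eta|\le R}(\rho+|\rho'|+\rho''+|\rho'''|)(\eta,y).
\]
\item[(C3)] $f$ is bounded away from zero and infinity, $W$ is bounded, and $E(WW^\top\mid X)\succeq cI$ for some $c>0$. The functions $F$, $\nabla F$ and $\nabla^2F$ have first and second $x$-derivatives that are continuous on $\R^p\times[0,1]$.
\item[(C4)] There are sets $\cY_+,\cY_-$, possibly equal, and $\pi>0$ with $P(Y\in\cY_\pm\mid X,W)\ge\pi$. For each $A>0$ there is $C_A>0$ such that, for either sign and all $y\in\cY_\pm$,
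\begin{align*}
\rho(\eta,y)\le A&\ \Longrightarrow\ \pm\eta\le C_A\ \text{ and }\ |\rho'(\eta,y)|\le C_A\rho''(\eta,y),\\
|\eta|\le A&\ \Longrightarrow\ \rho''(\eta,y)\ge1/C_A .
\end{align*}
\item[(C5)] Either $p=1$, or there are $\kappa\in[0,1)$ and $B\ge0$, with $E\{B(Y)^q\mid X\}$ bounded, such that for all $\eta$ and $y$,
\[
\rho(\eta,y)-\eta\rho'(\eta,y)+\tfrac12\eta^2\rho''(\eta,y)\le\kappa\rho(\eta,y)+B(y).
\]
\end{itemize}

Condition (C4) concerns only a set of responses of positive probability. For logistic and probit likelihoods, take $\cY_+=\{0\}$ and $\cY_-=\{1\}$. For Poisson likelihood, take $\cY_\pm=\{1\}$. For least squares, log-cosh loss, or gamma likelihood with log link, take a sufficiently large compact set of response values.

Condition (C5) is void in the scalar model. For $p\ge2$, its left side equals $\rho(0,y)$ for least squares. By convexity, the left side is always at most $\rho(0,y)+\eta^2\rho''/2$, which covers logistic and log-cosh losses under the corresponding moment conditions. For probit loss, it tends to zero in one tail and is $o(\eta^2)$ in the other, where $\rho\sim\eta^2/2$.

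The main step is the stability of the recursion.

\medskip\noindent{\bf Lemma 1.} {\it Under (C1)--(C4), $\alpha^0(x)$ exists and is unique, and the following statements hold with probability one.
\begin{itemize}
\item[(i)] For every run, $\sup_k|\theta_k|<\infty$ if and only if $\liminf_k\cE_k/N_k<\infty$.
\item[(ii)] For some finite $T$, the iterates are bounded uniformly over all runs with $N_1\ge T$. Here $H_0=0$ is also allowed.
\item[(iii)] Under (C5), the iterates are bounded uniformly over all runs.
\end{itemize}}

Define
\[
\delta(N)=N^{-2a}+\{N^{a-1}\log(eN)\}^{1/2}.
\]

\medskip\noindent{\bf Theorem 1.} {\it Under (C1)--(C5), with probability one there are finite $C$ and $T$ such that, for every schedule, every start and every $k$ with $N_k\ge T$, the oracle exists uniquely on $\cX$ and
\begin{align}
\sup_{x\in\cX}|\widehat\alpha_k(x)-\alpha^0(x)|&\le C\delta(N_k),\label{rate}\\
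\sup_{x\in\cX}|\widehat\alpha_k(x)-\alpha_k^*(x)|&\le C\delta(N_k)^2.\label{oracle}
\end{align}
Without (C5), these bounds hold uniformly over any family of runs whose iterates are uniformly bounded, such as the family in Lemma 1(ii).}

\medskip\noindent{\bf Remark 1. Adaptability and the oracle property.}
\begin{itemize}
\item[1)] The constants depend on the realized stream, but not on the schedule. Batches of size one and arbitrarily large batches may be mixed in any data-dependent way. Data-driven bandwidths are covered whenever they satisfy \eqref{sched}, and no terminal time is needed.
\item[2)] For $a=1/5$, the two bounds are of order $N_k^{-2/5}\sqrt{\log N_k}$ and $N_k^{-4/5}\log N_k$.
\item[3)] The square in \eqref{oracle} cannot be improved in general. For every $a<1/5$, it is attained in scalar Poisson regression; see the end of Section S.3.
\end{itemize}

For fixed $x\in\cX$, put $\Gamma=\nabla^2F(\alpha^0(x),x)$ and
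\begin{align*}
\Sigma(u)&=f(u)E\{\rho'(W^\top\alpha^0(x),Y)^2WW^\top\mid X=u\},\\
b_k(x)&=-\frac12\int u^2K(u)\,du\;\Gamma^{-1}\,\partial_u^2\nabla F(\alpha^0(x),u)\big|_{u=x}\;\frac1{N_k}\sum_{j\le k}n_jh_j^2 .
\end{align*}

\medskip\noindent{\bf Theorem 2.} {\it Assume (C1)--(C5), $a\ge1/5$, and continuity of $\Sigma$ at $x$. Along any sequence of nonrandom schedules, starts and indices $k$ with $N_k\to\infty$,
\[
\upsilon_k^{-1}\{\widehat\alpha_k(x)-\alpha^0(x)-b_k(x)\}\stackrel d\longrightarrow
N\Big(0,\ \int K^2(u)\,du\;\Gamma^{-1}\Sigma(x)\Gamma^{-1}\Big),
\]
where $\upsilon_k$ is given by \eqref{ups}. The oracle has the same limit.}

\medskip\noindent{\bf Remark 2. Comparison with the original theorem.}
\begin{itemize}
\item[1)] In the scalar model, the limit variance is $\int K^2\cdot E(U^2\mid X=x)/\{f(x)E^2(J\mid X=x)\}$, as in Theorem 2 of Lin, Li and Lu (2020). Their normalizer $\overline\upsilon_k=N_k^{-3/2}\sum_{j\le k}n_jh_j^{-1/2}$ equals $\upsilon_k$ for constant bandwidths and is smaller otherwise. For $n_j=1$ and $h_j=j^{-a}$, the ratio $\upsilon_k^2/\overline\upsilon_k^2$ tends to $(1+a/2)^2/(1+a)>1$.
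\item[2)] The hypotheses are not nested. We drop diverging batch sizes and bounded derivatives. We add a nonnegative loss, (C4), higher moments, a compactly supported Lipschitz kernel and the bandwidth range \eqref{sched}.
\item[3)] Our oracle keeps the historical bandwidths. We do not claim equivalence to a refit that applies $h_k$ to all observations, which has different bias and variance constants even in mean regression.
\end{itemize}

Finally, the distinction between $p=1$ and $p\ge2$ in (C5) is real.

\medskip\noindent{\bf Theorem 3.} {\it Let $K$ satisfy (C1), and take $n_j=1$ and $h_j=c_1j^{-a}$. There are a model with $p=2$ satisfying (C2)--(C4), a vector $\theta_0$ and a matrix $H_0\succ0$ such that $|\widehat\alpha_k(1/2)|\to\infty$ with probability at least $1/2$, although $\alpha_k^*(1/2)\to\alpha^0(1/2)$ almost surely.}

\section{Conclusions and future works}

Under (C1)--(C5), the RWS estimator needs neither large batches nor an accurate start. It follows the full-data estimator to second order, uniformly over the curve and over all batch schedules.

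The constants in Theorem 1 are random, and we give no tail bound for them. Poisson loss is covered for $p=1$ but violates (C5) for $p\ge2$. There Lemma 1 gives a criterion and covers a large first batch, but we do not know whether every start leads to convergence. Kernels of unbounded support and losses defined only on a half-line are also left open.

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Asi, H. and Duchi, J. C. (2019). Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. {\it SIAM J. Optim.}, {\bf 29}, 2257--2290.
\item Bercu, B., Godichon-Baggioni, A. and Portier, B. (2020). An efficient stochastic Newton algorithm for parameter estimation in logistic regressions. {\it SIAM J. Control Optim.}, {\bf 58}, 348--367.
\item Bertsekas, D. P. (1996). Incremental least squares methods and the extended Kalman filter. {\it SIAM J. Optim.}, {\bf 6}, 807--822.
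\item Carroll, R. J., Ruppert, D. and Welsh, A. H. (1998). Local estimating equations. {\it J. Am. Statist. Ass.}, {\bf 93}, 214--227.
\item Chen, Y., Fang, S. and Lin, L. (2024). Renewable composite quantile method and algorithm for nonparametric models with streaming data. {\it Statist. Comput.}; arXiv:2209.12739.
\item Dudley, R. M. (1978). Central limit theorems for empirical measures. {\it Ann. Probab.}, {\bf 6}, 899--929.
\item Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. {\it Econometric Theory}, {\bf 24}, 726--748.
\item Kong, E. and Xia, Y. (2019). On the efficiency of online approach to nonparametric smoothing of big data. {\it Statistica Sinica}, {\bf 29}, 185--201.
\item Kushner, H. J. and Yin, G. (2003). {\it Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer.
\item Lee, J., Choi, J., Kim, D. and Chae, M. (2026). Bayesian online learning in the one-pass regime: frequentist validity and uncertainty quantification. arXiv:2604.27442.
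\item Lin, L., Li, W. and Lu, J. (2020). Unified rules of renewable weighted sums for various online updating estimations. arXiv:2008.08824.
\item Luo, L. and Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. {\it J. R. Statist. Soc. B}, {\bf 82}, 69--97.
\item Quan, M. and Lin, Z. (2024). Optimal one-pass nonparametric estimation under memory constraint. {\it J. Am. Statist. Ass.}; arXiv:2208.08668.
\item Yang, Y. and Yao, F. (2021). Online generalized additive model. arXiv:2112.09497.
\item Yi, H., Wang, Z. and Zhao, X. (2026). Renewable estimation for generalized nonparametric regression with dynamic spline bases and likelihood pullback. arXiv:2611.20904.
\end{description}

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\section*{Supplementary Materials: Proofs}

Conditions (C1)--(C4) are assumed throughout. In Sections S.1--S.3 we rescale so that $|W|\le1$. Positive constants $c,C$ may change between occurrences and may depend on the realized stream. They never depend on the run or the batch index, and the same applies to the phrase ``sufficiently large''. We write $F(\theta)=F(\theta,x)$, let $j(i)$ be the batch containing observation $i$, and put $\eta_i=W_i^\top\theta_{j(i)}$.

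\subsection*{S.1. Properties of the stream}

By (C3), there is $\epsilon_0>0$ such that
\begin{equation}\label{small}
P(|v^\top W|\ge2\epsilon_0\mid X)\ge\epsilon_0\qquad\text{for all unit vectors }v.
\end{equation}
With (C4), this gives $F(\theta)\ge f(x)\epsilon_0\pi A$ whenever $2\epsilon_0|\theta|>C_A$. Hence $F(\theta)\to\infty$ as $|\theta|\to\infty$, uniformly in $x$. Conditions (C3) and (C4) also give $\nabla^2F\succeq c_RI$ on $|\theta|\le R$, with $c_R>0$. Thus $\alpha^0(x)$ exists, is unique and is bounded in $x$.

The first lemma starts from the usual truncation and grid argument (see, e.g., Hansen, 2008). A telescoping sum then makes it uniform over schedules. Put $r(t)=\{t^{1+a}\log(et)\}^{1/2}$.

\medskip\noindent{\bf Lemma S1.} {\it On $|\theta|\le R$, let the real function $\psi(\theta;W,Y)$ and its Lipschitz constant in $\theta$ be bounded by some $B(Y)$ with $E\{B(Y)^q\mid X\}$ bounded. Put $\mu(\theta,x,h)=E\{K_h(X-x)\psi(\theta;W,Y)\}$. Almost surely, for all runs, all $k$ and all $|\theta|\le R$,
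\[
\Big|\sum_{i\le N_k}w_i\psi(\theta;W_i,Y_i)-\sum_{j\le k}n_j\mu(\theta,x,h_j)\Big|\le Cr(N_k).
\]}

\noindent{\it Proof.} Let $Z(n,h)=\sum_{i\le n}\{K_h(X_i-x)\psi(\theta;W_i,Y_i)-\mu(\theta,x,h)\}$. We first show that, almost surely, for all $\theta,x$, all integers $1\le n\le t$ and all $h,h'\in[c_1t^{-a},2c_2t^{-a}]$,
\begin{equation}\label{Z}
|Z(n,h)|\le Cr(t),\qquad |Z(n,h)-Z(n,h')|\le Cr(t)|\log(h/h')|+Ct^{-2}.
\end{equation}
Both $K_h(u)$ and $|K_h(u)-K_{h'}(u)|/|\log(h/h')|$ are at most $Ct^a1\{|u|\le2c_2t^{-a}\}$. We treat the sums with these two kernels together.

By Borel--Cantelli, $\max_{i\le t}B(Y_i)\le t^{1/q}$ for all large $t$. Replacing $\psi$ by $\psi1\{B\le t^{1/q}\}$ changes the expected sums by at most $Ct^{1/q}\le Cr(t)$. The truncated summands are bounded by $Ct^{a+1/q}$ and have variance at most $Ct^a$. Since $q>2/(1-a)$, we have $t^{a+1/q}r(t)=o(t^{1+a})$. For fixed $M$ and large $t$, Bernstein's inequality therefore bounds the probability of a deviation exceeding $Mr(t)$ by $2t^{-cM^2}$.

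The truncated $Z$ is Lipschitz in $(\theta,x,h)$ with constant $Ct^4$. A grid of mesh $t^{-6}$ has polynomially many points and causes an error $O(t^{-2})$ in \eqref{Z}. A union bound with $M$ large and Borel--Cantelli prove \eqref{Z} for large $t$. Enlarging $C$ covers the remaining $t$.

For any schedule, the difference in the lemma equals
\[
Z(N_k,h_k)+\sum_{j<k}\{Z(N_j,h_j)-Z(N_j,h_{j+1})\}.
\]
If $h_j\le2h_{j+1}$, use the second bound in \eqref{Z} with $t=N_{j+1}$. Otherwise use the first with $t=N_j$ and $t=N_{j+1}$. The $j$th term is then at most
\[
Cr(N_{j+1})\min\{1,\log(h_j/h_{j+1})\}+CN_{j+1}^{-2}
\]
in absolute value. Let $\gamma=(1+a)/(2a)>1$. We have $r(N_{j+1})\le Ch_{j+1}^{-\gamma}\sqrt{\log(eN_k)}$, and $\min(1,u)\le2(1-e^{-\gamma u})$ for $u\ge0$. The last display is thus at most $C\sqrt{\log(eN_k)}(h_{j+1}^{-\gamma}-h_j^{-\gamma})+CN_{j+1}^{-2}$. Summing gives $Cr(N_k)$. $\square$

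\medskip
The function $\delta$ is comparable with a decreasing function and satisfies
\[
\sum_{i\le N}\delta(i)^l\le CN\delta(N)^l\quad(l=1,2),\qquad \delta(N)\le CN^{-\beta},\quad\beta=\min\{a,(1-a)/3\}.
\]
Apply Lemma S1 to the entries of $\nabla^l\rho(W^\top\theta,Y)$ for $l=0,1,2$. By (C1) and (C3), the smoothing bias is $O(h_j^2)$, and $\sum_{j\le k}n_jh_j^2\le C\sum_{i\le N_k}i^{-2a}$. Hence, almost surely, for every $R$,
\begin{equation}\label{lln}
\sup_{|\theta|\le R}|\nabla^l(S_k-N_kF)(\theta)|\le CN_k\delta(N_k)\le CN_k^{1-\beta},\qquad l=0,1,2,
\end{equation}
where $C$ depends on $R$.

For the radius $R$ in use, put $m_j=\sum_{i\in\bm i_j}w_iB_R(Y_i)$. This bounds $L_j$ and its first three derivatives on $|\theta|\le R$. Lemma S1 gives $\sum_{j\le k}m_j\le CN_k$. Summation by parts then gives, for nonincreasing $\phi\ge0$,
\begin{equation}\label{abel}
\sum_{j\le k}m_j\phi(N_j)\le C\sum_{j\le k}n_j\phi(N_j)\le C\sum_{i\le N_k}\phi(i).
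\end{equation}
Next apply Lemma S1 to $1\{Y\in\cY_+\}WW^\top$, whose conditional mean is bounded below. By the last part of (C4), if $|\theta_j|\le R$ for $s<j\le k$, then
\begin{equation}\label{grow}
H_k-H_s\succeq\{c(N_k-N_s)-CN_k^{1-\beta}\}I,
\end{equation}
with constants depending on $R$.

We now generalize the pair of opposite responses in Section 2. For a unit vector $v$, call $p+1$ observations a {\it $v$-cell} if each has $|v^\top W_i|\ge2\epsilon_0$ and there are numbers $d_i$ with
\[
\sum_i d_iW_i=0,\quad\max_i|d_i|=1,\quad Y_i\in\cY_+\text{ if }d_i\ge0,\quad Y_i\in\cY_-\text{ if }d_i<0.
\]
This labeling comes from the classical proof that homogeneous half-spaces cannot shatter $p+1$ points (Dudley, 1978). Fix an $\epsilon_0$-net $v_1,\ldots,v_M$ of the unit sphere, and put $\ell=2M(p+1)$. An interval of observation indices is a {\it rich block} for a run if it contains exactly $\ell$ observations of positive weight, and these form, in order, cells for $v_1,v_1,v_2,v_2,\ldots,v_M,v_M$.

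\medskip\noindent{\bf Lemma S2.} {\it Almost surely, the following holds for all sufficiently large integers $T$ and all runs with $N_{j(2T)}\le5T$. The interval $(T,2T]$ contains at least $cT^{1-a}$ disjoint rich blocks in which every positive weight is at least $cT^a$.}

\medskip\noindent{\it Proof.} The relevant bandwidths lie in $[c_1(5T)^{-a},c_2T^{-a}]$. Choose $u_0\in(0,1]$ with $K\ge K(0)/2$ on $[-u_0,u_0]$, and put $\tau=u_0c_1(5T)^{-a}/2$. Take a $\tau$-net of $\cX$ with $O(T^a)$ points. Cut $\lfloor T/g\rfloor$ disjoint intervals of length $g=\lceil T^a\rceil$ from $(T,2T]$.

For a net point $z$, call an interval successful if exactly $\ell$ of its observations have $|X_i-z|\le2c_2T^{-a}$, all of these have $|X_i-z|\le\tau$, and they form the required cells. Any $p+1$ vectors in $\R^p$ are linearly dependent. Conditioning first on the $X_i$ and then also on the $W_i$, we see from \eqref{small} and (C4) that the success probability is at least
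\[
\binom g\ell(cT^{-a})^\ell(1-CT^{-a})^g(\epsilon_0\pi)^\ell\ge c .
\]
The intervals are independent. By Hoeffding's inequality and Borel--Cantelli, for all large $T$ every $z$ has at least $cT^{1-a}$ successful intervals.

If $|x-z|\le\tau$, the $\ell$ selected observations have $|X_i-x|\le u_0h_{j(i)}$, so their weights are at least $cT^a$. All other observations of the interval have $|X_i-x|>c_2T^{-a}$ and weight zero. $\square$

\subsection*{S.2. Proof of Lemma 1}

Fix a stream for which the conclusions of Section S.1 hold, including Lemma S1 for the function $B$ of (C5) when it is assumed. This subsection is deterministic.

\medskip\noindent{\bf Lemma S3.} {\it For each $A_0$ there are $R,c,T_0$ with the following property. If $N_k\ge T_0$ and $\cE_k\le A_0N_k$, then some $s\le k$ satisfies
\[
N_s\ge N_k/3,\qquad|\theta_s|\le R,\qquad H_s\succeq cN_sI.
\]}

\noindent{\it Proof.} Put $T=\lfloor N_k/4\rfloor$. Lemma S2 applies to both $(T,2T]$ and $(2T,4T]$. Discard each of its blocks that contains an observation with $w_i>0$ and $\rho(\eta_i,Y_i)>A$. Since $\sum_{i\le N_k}w_i\rho(\eta_i,Y_i)\le\cE_k$, at most $CA_0T^{1-a}/A$ blocks are discarded. Fix $A$ so large that at least $cT^{1-a}$ remain in each interval.

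For a block, let $j_0$ and $j_1$ be the batches containing its first and last indices. The ranges $(j_0,j_1]$ of different blocks are disjoint.

{\it Step 1: a cell with little movement supplies curvature.} Consider a cell in a remaining block, and suppose that its iterates $\theta_{j(i)}$ are within distance $D$ of each other. Choose a member $i_*$ with $|d_{i_*}|=1$. By (C4), $d_i\eta_i\le C_A$ for every member, while
\[
\sum_id_i\eta_i=\sum_id_iW_i^\top(\theta_{j(i)}-\theta_{j(i_*)})\ge-pD .
\]
Therefore, using (C4) once more,
\begin{equation}\label{cell}
|\eta_{i_*}|\le p(C_A+D),\qquad w_{i_*}\rho''(\eta_{i_*},Y_{i_*})\ge c_{A,D}T^a,
\end{equation}
where $c_{A,D}>0$.

{\it Step 2: the accumulated weight reaches the size of one kernel weight.} Let $\lambda_j$ be the smallest eigenvalue of $H_j$, which is nondecreasing in $j$. We claim that $\lambda_{j(2T)}\ge cT^a$. We may assume that $\lambda_{j(2T)}\le T$. Then at most $\log_2(c_0T)$ blocks in $(T,2T]$ have $\lambda_{j_1}>2\lambda_{j_0}$, so some remaining block has $\lambda_{j_1}\le2\lambda_{j_0}$.

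Let $v$ be a unit eigenvector of $H_{j_1}$ for $\lambda_{j_1}$. The block has two consecutive cells whose members all satisfy $|v^\top W_i|\ge\epsilon_0$. If the second cell lies in a single batch, Step 1 applies to it with $D=0$.

Otherwise, let $j'$ and $j''$ be the batches of the first and last members of the first cell. Every batch in $(j',j'']$ begins after the first member of the first cell and ends before the last member of the second. Its observations of positive weight therefore belong to the two cells. By \eqref{step} and (C4),
\[
\sum_{j'<j\le j''}|\Delta_j|
\le\frac{C_A}{\lambda_{j_0}}\sum_{j'<j\le j''}\sum_{i\in\bm i_j}w_i\rho''(\eta_i,Y_i)
\le\frac{C_A\,v^\top H_{j_1}v}{\epsilon_0^2\lambda_{j_0}}\le\frac{2C_A}{\epsilon_0^2}.
\]
So Step 1 applies to the first cell. In either case, \eqref{cell} gives $\lambda_{j_1}=v^\top H_{j_1}v\ge cT^a$, which proves the claim.

{\it Step 3: the accumulated weight reaches order $T$.} By Step 2,
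\[
\sum_{j(2T)<j\le k}|\Delta_j|^2\le2\cE_k/\lambda_{j(2T)}\le CT^{1-a}.
\]
Thus at least $cT^{1-a}$ remaining blocks in $(2T,4T]$ have $\sum_{j_0<j\le j_1}|\Delta_j|^2\le C$. At most $\ell+1$ of these steps are nonzero, because every batch strictly between $j_0$ and $j_1$ lies inside the block. Hence $\theta_{j_0},\ldots,\theta_{j_1}$ are within a fixed distance $D$ of each other.

By Step 1, for every unit vector $v$, each such block contains an observation with $|v^\top W_{i_*}|\ge\epsilon_0$ that satisfies \eqref{cell}. Taking $v$ parallel to $\theta_{j_1}$ gives $\epsilon_0|\theta_{j_1}|\le p(C_A+D)+D$. Let $s$ be the index $j_1$ of the last such block. Summing \eqref{cell} over the blocks gives $v^\top H_sv\ge cT$ for every unit vector $v$. Finally, $2T<N_s\le N_k\le5T$. $\square$

\medskip
The next lemma uses a perturbed Lyapunov function, as in Kushner and Yin (2003). Large batches require a separate estimate.

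\medskip\noindent{\bf Lemma S4.} {\it Suppose that $1\le s\le t$, and that $|\theta_k|\le R$ and $H_k\succeq cN_kI$ for $s\le k\le t$. Then, with $C$ depending on $R$ and $c$,
\[
F(\theta_t)+\sum_{s<k\le t}\frac{\min(n_k,N_{k-1})}{2\|H_{k-1}\|}|\nabla F(\theta_k)|^2\le F(\theta_s)+CN_s^{-\beta}.
\]}

\noindent{\it Proof.} Put $\Xi_k=\nabla S_k-N_k\nabla F$ and
\[
\Phi_k=F(\theta_k)+\nabla F(\theta_k)^\top H_k^{-1}\Xi_k(\theta_k).
\]
By \eqref{lln}, $|\Phi_k-F(\theta_k)|\le CN_k^{-\beta}$. Fix $k\in(s,t]$ and write $g=\nabla F(\theta_k)$. Convexity gives $F(\theta_k)-F(\theta_{k-1})\le g^\top\Delta_k$.

Suppose first that $n_k\le N_{k-1}$. Substituting $\nabla L_k=n_k\nabla F+\Xi_k-\Xi_{k-1}$ in \eqref{step} gives
\[
\Phi_k-\Phi_{k-1}\le-n_kg^\top H_{k-1}^{-1}g+g^\top(H_k^{-1}-H_{k-1}^{-1})\Xi_k(\theta_k)+\varphi(\theta_k)-\varphi(\theta_{k-1}),
\]
where $\varphi=\nabla F^\top H_{k-1}^{-1}\Xi_{k-1}$. By \eqref{lln}, $\varphi$ has Lipschitz constant at most $CN_k^{-\beta}$ on the ball. Also $|\Delta_k|\le Cm_k/N_k$ and $\|H_k^{-1}-H_{k-1}^{-1}\|\le Cm_k/N_k^2$. Hence
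\[
\Phi_k-\Phi_{k-1}\le-n_k|g|^2/\|H_{k-1}\|+Cm_kN_k^{-1-\beta}.
\]
These errors sum to at most $CN_s^{-\beta}$, by \eqref{abel} with $\phi(u)=\max(u,N_s)^{-1-\beta}$.

Suppose next that $n_k>N_{k-1}$. Then $\nabla L_k(\theta_k)=n_k(g+e)$ with $|e|\le CN_k^{-\beta}$, and
\[
g^\top\Delta_k=-n_k(g+e)^\top H_{k-1}^{-1}(g+e)-e^\top\Delta_k
\le-\frac{N_{k-1}}{\|H_{k-1}\|}\Big(\frac{|g|^2}2-|e|^2\Big)+2R|e|.
\]
Hence $\Phi_k-\Phi_{k-1}\le-N_{k-1}|g|^2/(2\|H_{k-1}\|)+CN_{k-1}^{-\beta}$. Each batch of this kind more than doubles the sample size, so these errors also sum to at most $CN_s^{-\beta}$. $\square$

\medskip\noindent{\bf Lemma S5.} {\it For each $R,c>0$ there are $R_1,T_0$ with the following property. If $N_s\ge T_0$, $|\theta_s|\le R$ and $H_s\succeq cN_sI$, then $|\theta_k|\le R_1$ for all $k\ge s$.}

\medskip\noindent{\it Proof.} Let $A$ bound $F$ on $\{|\theta|\le R\}\times\cX$. Choose $R_1$ such that $F(\theta)\le A+2$ implies $|\theta|\le R_1$. We show by induction that $F(\theta_k)\le A+1$. Suppose that this holds at $s,\ldots,k-1$. For large $T_0$, \eqref{grow} gives $H_{k-1}\succeq c'N_{k-1}I$, where $c'>0$ depends only on $R_1$ and $c$.

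If $n_k\le N_{k-1}$, monotonicity of $\nabla L_k$ and \eqref{step} give $|\Delta_k|^2_{H_{k-1}}\le-\nabla L_k(\theta_{k-1})^\top\Delta_k$. Hence $|\Delta_k|\le CN_k/(c'N_{k-1})\le C$.

If $n_k>N_{k-1}$, then $|L_k/n_k-F|\le1/4$ on $|\theta|\le R_1$, by \eqref{lln}. By \eqref{rws} and convexity, $L_k\le L_k(\theta_{k-1})$ on the segment from $\theta_{k-1}$ to $\theta_k$. This segment therefore contains no point with $F=A+2$, and $|\theta_k|\le R_1$.

In both cases $|\theta_k|\le R_2$, where $R_2\ge R_1$ does not depend on $T_0$. Apply \eqref{grow} and Lemma S4 with radius $R_2$. For large $T_0$, we obtain $F(\theta_k)\le A+CT_0^{-\beta}\le A+1$. $\square$

\medskip
We also need a crude bound for the early steps. By \eqref{rws},
\[
L_j(\theta_j)+\tfrac12|\Delta_j|^2_{H_{j-1}}\le L_j(\theta_{j-1}),\qquad H_{j-1}\succeq I/c_0 .
\]
At most $T$ batches have $N_j\le T$. They involve only the first $T$ observations, with weights at most $CT^a$. Induction therefore gives
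\begin{equation}\label{early}
|\theta_j|+\cE_j\le C_T\qquad\text{for all runs and all }j\text{ with }N_j\le T.
\end{equation}

\medskip\noindent{\bf Lemma S6.} {\it Under (C5), there is $A_0$ with the following property. For each $T\ge1$ there is $T'$ such that every run has an index $k$ with $N_k\ge T$, $N_{k-1}\le T'$ and $\cE_k\le A_0N_k$.}

\medskip\noindent{\it Proof.} If $p\ge2$, take $u=0$ in \eqref{ident}. Condition (C5) and Lemma S1 give
\[
\cE_k\le C+\kappa\sum_{j\le k}L_j(\theta_j)+\sum_{i\le N_k}w_iB(Y_i)\le\kappa\cE_k+CN_k
\]
for all $k\ge1$, which suffices.

For $p=1$ we use the standard proximal inequality (see, e.g., Asi and Duchi, 2019). Put $E_k=\cE_k-S_k(0)-N_k$. Since $\theta_jL_j'(\theta_j)\ge L_j(\theta_j)-L_j(0)$,
\[
\theta_j^2-\theta_{j-1}^2=2\theta_j\Delta_j-\Delta_j^2\le-2(E_j-E_{j-1}+n_j)/H_{j-1}.
\]
Let $s$ be the last index with $N_s<T$, and suppose that $E_k\ge0$ for all $s<k\le t$. As $1/H_j$ is nonincreasing, summation by parts and \eqref{early} give
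\[
\theta_k^2+2\sum_{s<j\le k}\frac{n_j}{H_{j-1}}\le\theta_s^2+\frac{2E_s}{H_s}\le C_T,\qquad s<k\le t.
\]
All iterates up to $t$ thus lie in a ball whose radius depends only on $T$. By \eqref{abel}, $H_{j-1}\le C_T(1+N_{j-1})$ for $j\le t$. Consequently
\[
\log\frac{1+N_t}{1+N_s}\le\sum_{s<j\le t}\frac{n_j}{1+N_{j-1}}\le C_T,
\]
so $N_t\le T'$ for some $T'\ge T$. The first $k>s$ with $E_k<0$ therefore exists and has $N_{k-1}\le T'$. It satisfies $\cE_k\le S_k(0)+N_k\le A_0N_k$, where $A_0$ does not depend on $T$. $\square$

\medskip\noindent{\it Proof of Lemma 1.} (i) If the iterates are bounded, \eqref{ident} at $u=0$ and \eqref{abel} give $\cE_k=O(N_k)$. The converse follows from Lemmas S3 and S5.

(ii) Divided by $N_1$, the first objective in \eqref{rws} approaches $F$ uniformly on balls and over runs as $N_1\to\infty$. This remains true if $H_0=0$. By convexity, for large $N_1$ it has a unique minimizer in a fixed ball, and $H_1\succeq cN_1I$ by \eqref{lln}. Apply Lemma S5 with $s=1$; its proof does not use $H_0$.

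(iii) Take $A_0$ from Lemma S6, and then $R,c$ from Lemma S3. Choose $T$ so that $T/3$ exceeds the thresholds in Lemmas S3 and S5. For a given run, take $k$ from Lemma S6 and $s\le k$ from Lemma S3. Lemma S5 bounds the iterates from $s$ onward. For $j<s$ we have $N_j\le N_{k-1}\le T'$, so \eqref{early} applies. $\square$

\subsection*{S.3. Proofs of Theorems 1 and 2}

\noindent{\it Proof of Theorem 1.} By Lemma 1, it suffices to treat a family of runs whose iterates and targets lie in one ball $|\theta|\le R$. By \eqref{abel} and \eqref{grow}, $\|H_k\|\le C(1+N_k)$, and $H_k\succeq cN_kI$ for large $N_k$. Put $e_k=\theta_k-\alpha^0(x)$.

{\it Step 1: uniform consistency.} Fix $\epsilon>0$, take $T$ large depending on $\epsilon$, and let $s_0$ be the first index with $N_{s_0}\ge T$. Suppose that $|\nabla F(\theta_k)|>\epsilon$ for $s_0\le k\le t$. For these $k$, \eqref{step} and \eqref{lln} give
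\[
\epsilon n_k\le2R\|H_{k-1}\|+CN_k^{1-\beta}\le C(1+N_{k-1})+\epsilon N_k/2 .
\]
Thus $N_k\le C_\epsilon(1+N_{k-1})$. In particular, $N_{s_0}\le C_\epsilon(1+T)$, and for $s_0<k\le t$,
\[
\min(n_k,N_{k-1})/\|H_{k-1}\|\ge c_\epsilon\log(N_k/N_{k-1}).
\]
Lemma S4 now bounds $N_t$ by some $T'\ge T$ that does not depend on the run. Hence there is $s\ge s_0$ with $N_{s-1}\le T'$ and $|\nabla F(\theta_s)|\le\epsilon$. If $N_k>T'$, then $k\ge s$, and convexity and Lemma S4 give
\[
F(\theta_k)-F(\alpha^0(x))\le2R\epsilon+CT^{-\beta}.
\]
Since $F$ is uniformly strongly convex on the ball, $e_k\to0$ uniformly as $N_k\to\infty$.

{\it Step 2: the rate.} Differentiate \eqref{ident} and use $|\nabla\widetilde L_j(u)-\nabla L_j(u)|\le m_j|u-\theta_j|^2$. For $|u|\le R$, this gives
\begin{equation}\label{tele}
|H_k(u-\theta_k)-\nabla S_k(u)|\le C+\sum_{j\le k}m_j|u-\theta_j|^2 .
\end{equation}
At $u=\alpha^0(x)$, this is the expansion used by Luo and Song (2020) and by Lin, Li and Lu (2020). Together with \eqref{lln}, it yields, for large $N_k$,
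\[
|e_k|\le C\delta(N_k)+CN_k^{-1}\sum_{j\le k}m_j|e_j|^2 .
\]
Let $V_k=\max_{1\le j\le k}|e_j|/\delta(N_j)$. By Step 1, $|e_j|\le\epsilon$ once $N_j\ge T_\epsilon$. By \eqref{abel}, the last sum is at most $C_\epsilon+C\epsilon V_kN_k\delta(N_k)$. Hence $V_k\le C_\epsilon+C\epsilon V_k$, where $C$ does not depend on $\epsilon$. Choosing $\epsilon$ small proves \eqref{rate} for all $k\ge1$.

{\it Step 3: the oracle.} Take $u=\theta_k$ in \eqref{tele}. By \eqref{rate} and \eqref{abel},
\begin{equation}\label{score}
|\nabla S_k(\theta_k)|\le C+2\sum_{j\le k}m_j(|e_j|^2+|e_k|^2)\le CN_k\delta(N_k)^2 .
\end{equation}
For large $N_k$, \eqref{lln} gives $\nabla^2S_k\succeq cN_kI$ on the unit ball around $\theta_k$. The convex function $S_k$ therefore has a unique minimizer, at distance at most $C\delta(N_k)^2$ from $\theta_k$. $\square$

\medskip\noindent{\it Proof of Theorem 2.} By \eqref{lln} and \eqref{rate}, $\nabla^2S_k/N_k=\Gamma+O(\delta(N_k))$ on the segment from $\alpha^0(x)$ to $\theta_k$. Hence \eqref{score} gives, almost surely,
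\begin{equation}\label{linear}
e_k=-\Gamma^{-1}N_k^{-1}\nabla S_k(\alpha^0(x))+O(\delta(N_k)^2).
\end{equation}
Since $\sum_{i\le N_k}i^a\le\sum_{j\le k}n_jN_j^a\le N_k^{1+a}$, we have $\upsilon_k^2\asymp N_k^{a-1}$. The remainder in \eqref{linear} is therefore $o(\upsilon_k)$.

For a nonrandom schedule, $\nabla S_k(\alpha^0(x))$ is a sum of independent vectors. As $h\to0$, a summand with bandwidth $h$ has mean
\[
\tfrac12h^2\Big\{\int u^2K(u)\,du\;\partial_u^2\nabla F(\alpha^0(x),u)\big|_{u=x}+o(1)\Big\},
\]
covariance $h^{-1}\{\Sigma(x)\int K^2+o(1)\}$, and $q$th absolute moment $O(h^{1-q})$. The number of observations with bandwidth above any fixed level is bounded uniformly over schedules. Moreover, $N_k^{-1}\sum_{j\le k}n_jh_j^2=O(\upsilon_k)$, because $a\ge1/5$.

The leading term of \eqref{linear} thus has mean $b_k(x)+o(\upsilon_k)$ and covariance $\upsilon_k^2\{\Gamma^{-1}\Sigma(x)\Gamma^{-1}\int K^2+o(1)\}$. Lyapunov's condition holds because
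\[
(N_k\upsilon_k)^{-q}\sum_{j\le k}n_jh_j^{1-q}\le CN_k^{(1-a)(1-q/2)}\to0 .
\]
This proves the limit, and \eqref{oracle} transfers it to the oracle. $\square$

\medskip\noindent{\it Proof of Remark 1, part 3).} Take $a<1/5$, $W=1$, $n_j=1$, $h_j=c_1j^{-a}$ and Poisson loss, so that $\rho'''=e^\eta$. Let $X$ be uniform and $\alpha^0(x)=x$. Then $\partial_x^2\nabla F=-e^x\ne0$. The expansion \eqref{linear} holds for every $a$, and with Lemma S1 it gives $e_k=\{d+o(1)\}k^{-2a}$ for some $d\ne0$. Differentiating \eqref{ident} at $u=\theta_k$ gives
\[
S_k'(\theta_k)=O(1)+\tfrac12\sum_{j\le k}w_je^{\zeta_j}(\theta_k-\theta_j)^2,
\]
with $\zeta_j$ between $\theta_j$ and $\theta_k$. All summands are nonnegative, and those with $k/4<j\le k/2$ total at least $ck^{1-4a}$. Since $S_k''\le Ck$ on bounded sets, $|\theta_k-\alpha^*_k(x)|\ge ck^{-4a}\asymp\delta(k)^2$ for large $k$. $\square$

\subsection*{S.4. Proof of Theorem 3}

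The construction uses rare observations that each fix one linear function of the estimate. The next rare observation can then be fitted only by moving along the line just fixed.

{\it The model.} Let $\mathcal S$ exchange the two coordinates of $\R^2$. Define
\begin{align*}
u_0&=(1,0)^\top,&u_1&=(1,-1/8)^\top,&u_{n+2}&=\mathcal Su_n,\\
z_0&=(1,3/8)^\top,&z_1&=(1,4)^\top,&z_{n+2}&=2\mathcal Sz_n,\\
l_0&=1,&l_1&=1/2,&l_{n+2}&=2l_n.
\end{align*}
Consecutive $u_n$ are linearly independent, $|u_n|^2\le2$, and $|z_n|\to\infty$. For $n\ge1$,
\begin{equation}\label{geom}
u_{n-1}^\top z_{n-1}=u_{n-1}^\top z_n=l_{n-1},\qquad 29/64\le u_n^\top z_{n-1}-l_n\le l_n .
\end{equation}

Let $X$ be uniform and independent of $(W,Y)$. For $n\ge1$, let $P(Y=n,W=u_n)=\pi_n>0$, where $\sum_n\pi_n\le1/4$. Otherwise, let $Y=0$ and let $W$ be uniform on $\{u_0,u_1,u_2,u_3\}$. Put
\[
\rho(\eta,0)=\sqrt{1+\eta^2},\qquad\rho(\eta,n)=\frac{M_n}{Q_n}\log\{1+e^{Q_n(\eta-l_n)}\}\quad(n\ge1),
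\]
where $M_0=Q_0=1$, the $M_n$ are nondecreasing, and $Q_n\ge M_n$. Response $n$ has $|\rho'|\le M_n$ and $\rho''\le M_nQ_n$.

If $|\eta|\le R$ and $l_n\ge R+1$, with $n\ge1$, the loss and its first three derivatives are at most $Q_n^3e^{-Q_n}\le2$ in absolute value. So each $B_R$ is bounded, and (C2)--(C4) hold with $\cY_\pm=\{0\}$. The oracle is strongly consistent by \eqref{lln} and convexity.

{\it Arrival times.} Let $\tau_n$ be the first index with $Y_i=n$ and $w_i>0$, and put $\tau_0=0$. It is finite almost surely, since $\sum_jh_j=\infty$. Put $t_0=1$. Successively set $\pi_n=2^{-n-2}/t_{n-1}$ and choose an integer $t_n>t_{n-1}$ such that
\[
P(\tau_n\le t_n,\ w_{\tau_n}\ge1/t_n)\ge1-2^{-n-2}.
\]
With probability at least $1/2$, we have $t_{n-1}<\tau_n\le t_n$ and $w_{\tau_n}\ge1/t_n$ for all $n\ge1$. We work on this event. The weights up to time $t_n$ sum to at most $\omega_n=1+\|K\|_\infty\sum_{j\le t_n}h_j^{-1}$. None of these choices involves $M_n$ or $Q_n$.

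{\it The induction.} From now on, $c$ and $C$ are absolute constants. Fix a small absolute $\epsilon>0$ and a large absolute $C_*$, and put
\[
\nu_n=C_*(\omega_{n+2}M_{n+1}/\epsilon)^2\quad(n\ge-1),\qquad\theta_0=z_0,\qquad H_0=\nu_{-1}I+\nu_0u_0u_0^\top .
\]
We choose $M_n,Q_n$ so that the following statements hold for every $n\ge1$.
\begin{itemize}
\item[(A$_n$)] The steps strictly between $\tau_{n-1}$ and $\tau_n$ have total length at most $\epsilon$.
\item[(B$_n$)] Step $\tau_n$ changes $u_{n-1}^\top\theta$ by at most $\epsilon$, ends with $|u_n^\top\theta-l_n|\le\epsilon$, and adds at least $\nu_nu_nu_n^\top$ to $H$.
\end{itemize}
Suppose that they hold for all smaller indices. Then $H_{\tau_{n-1}}\succeq c\nu_{n-2}I$, and $|\theta_{\tau_{n-1}}-z_{n-1}|\le C\epsilon$ by \eqref{geom}. Before $\tau_n$, only responses below $n$ have positive weight. The total length in (A$_n$) is thus at most $C\omega_nM_{n-1}/\nu_{n-2}\le\epsilon$, which proves (A$_n$).

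For (B$_n$), write $H=H_{\tau_n-1}$, $w=w_{\tau_n}$ and $d=u_n^\top H^{-1}u_n\le2$. If $v$ is a unit vector orthogonal to $u_{n-1}$, then $v^\top Hv\le\Lambda_n$, where
\[
\Lambda_1=\nu_{-1}+2\omega_1,\qquad\Lambda_n=\|H_0\|+2\omega_n\max_{0\le m\le n-2}M_mQ_m\quad(n\ge2).
\]
Cauchy--Schwarz gives $d\ge(u_n^\top v)^2/\Lambda_n\ge c/\Lambda_n$. Choose $M_n\ge M_{n-1}$ with $cM_n/(t_n\Lambda_n)\ge2(l_n+1)$. Then, by \eqref{geom} and the smallness of $\epsilon$,
\[
\gamma:=u_n^\top\theta_{\tau_n-1}-l_n\in[1/4,\,l_n+1],\qquad\xi:=wM_nd\in[2(l_n+1),\,2\omega_nM_n].
\]
By \eqref{step}, the number $\zeta=Q_n(u_n^\top\theta_{\tau_n}-l_n)$ solves
\[
\zeta/Q_n+\xi\sigma(\zeta)=\gamma .
\]
As $Q_n\to\infty$, we have $\zeta\to\sigma^{-1}(\gamma/\xi)$ uniformly over this compact range of $(\gamma,\xi)$. A sufficiently large nonrandom $Q_n\ge M_n$ therefore ensures both $|\zeta|/Q_n\le\epsilon$ and $wM_nQ_n\sigma'(\zeta)\ge\nu_n$. Finally,
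\[
\nu_{n-1}(u_{n-1}^\top\Delta_{\tau_n})^2\le|\Delta_{\tau_n}|_H^2=\{wM_n\sigma(\zeta)\}^2d\le2\omega_n^2M_n^2\le\nu_{n-1}\epsilon^2 .
\]
This proves (B$_n$).

The choices are not circular, because $\Lambda_1$ does not involve $\nu_0$ and $\Lambda_n$ does not involve $Q_{n-1}$. They can be made in the order
\[
\nu_{-1},\ M_1,\ \nu_0,\ M_2,\ \nu_1,\ Q_1,\ M_3,\ \nu_2,\ Q_2,\ \ldots
\]
We conclude that $|\theta_k-z_n|\le C\epsilon$ for $\tau_n\le k<\tau_{n+1}$. Hence $|\theta_k|\to\infty$. $\square$

\end{document}
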